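\documentclass[10pt,final,journal]{IEEEtran}
\usepackage{amsmath,amssymb,enumitem,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}
\title{On Collision-Free Impulsive Maneuvers of Spacecraft Under Arbitrary Flight Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies when a sequence of waypoints alone guarantees that an impulsive spacecraft avoids a keep-out zone, whatever flight times are later assigned to the legs. The Clohessy--Wiltshire model is used, with no bound on the flight times, the impulses, or the distance of the waypoints. It is proved that the transfers between two in-plane waypoints are dense in the orbital plane, whereas almost every spatial pair of waypoints keeps all orbits through it at a uniform positive distance from the target forever. For target-centered boxes and cylinders aligned with the orbit normal, the problem is solved exactly: a maneuver exists if and only if an explicit family of lines through each endpoint misses the zone. For a target-centered sphere, the same criterion is exact when the endpoints avoid explicit cones, each containing less than $0.4\%$ of all directions, and it gives the supremum of the admissible radii within $2.1\%$ in every case. The constructed maneuvers use four impulses and tolerate small waypoint errors. An example shows that three impulses are not enough.
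\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{ollision} avoidance is a basic requirement of rendezvous and formation flying. A Chaser Spacecraft (CS) has to travel between two positions while staying outside a zone around a Target Spacecraft (TS). Its path is often specified by waypoints at which impulses are applied. In free space the coast arcs are straight, so their safety can be verified before a schedule is chosen. In orbit, even in the linear Clohessy--Wiltshire (CW) model \cite{cw}, the shape of an arc depends on its duration, and a change of schedule can turn a safe plan into a collision.

Path-constrained transfers near large structures were studied by Stern and Fowler \cite{sf}. Soileau and Stern reduced the path constraint to endpoint conditions for certain geometries, under an upper limit on the transfer time \cite{ss}. Taur et al.\ treated the time-fixed optimal problem \cite{taur}. Planners with keep-out constraints have been developed by Starek et al.\ \cite{starek}, Frey et al.\ \cite{frey}, and Hunter and D'Amico \cite{hunter}. Safety after a loss of thrust is enforced by optimization in \cite{bh,gd}. It is obtained geometrically by the eccentricity/inclination vector separation of D'Amico and Montenbruck \cite{dm}, which uses out-of-plane motion to make safety independent of the along-track position. These planners and safety conditions concern selected trajectories or relative orbits.

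The closest work is that of Shakouri \cite{sh}, who proposed to choose the impulse positions so that a keep-out constraint holds for all impulse times, and called the result a Collision-Free Maneuver (CFM). That paper introduces the set swept by the transfers between two waypoints and gives a planar numerical example. Every leg is assumed to last less than half an orbital period, which excludes the known singularities of the two-point problem \cite{mullins,wen}. It does not determine which positions can be joined by a CFM, how large the keep-out zone may be, or how many impulses are needed.

In this paper, these questions are studied in the CW model with no restriction on the flight times or the impulses. A fixed family of lines through each waypoint is shown to be unavoidable, and in-plane waypoints are shown to give no protection at all (Theorem~\ref{th1}). In contrast, almost every spatial pair of waypoints is safe for all flight times, even if the arrival impulse is missed (Theorem~\ref{th2}). The primary contribution is a converse to Theorem~\ref{th1}. For a class of zones containing target-centered boxes and cylinders aligned with the orbit normal, the lines are the only obstruction, and four impulses suffice (Theorem~\ref{th3}). The same holds for target-centered spheres, except for endpoints in thin cones, where the admissible radius is determined within $2.1\%$ (Theorem~\ref{th4}). The problem and the swept set are taken from \cite{sh}, but none of its theorems is used.

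Section~\ref{sec:II} gives the model and the definitions. Section~\ref{sec:III} contains the main results. Two examples and the scope of the results are discussed in Section~\ref{sec:IV}, and Section~\ref{sec:V} concludes the paper.

\section{Preliminaries}
\label{sec:II}
\subsection{Notation}

The radial, along-track, and normal components of $r\in\R^3$ are $r_x,r_y,r_z$, and the corresponding unit vectors are $e_x,e_y,e_z$. Let
\[
r_\perp=(r_x,r_y),\quad \hat r=(r_x,0,r_z),\quad r^*=(r_x,-r_y,r_z).
\]
The reflection $*$ is also applied to sets. The norm is Euclidean, and $\cB_\rho$ is the closed ball of radius $\rho\ge0$ about the origin. In limit arguments the sequence index is omitted, and subsequences are taken without relabeling.

\subsection{System Model and Essentials}

\begin{assumption}
\label{ass1}
The TS is in a circular orbit, time is scaled so that its period is $2\pi$, and between impulses the CS obeys
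\begin{equation}
\label{eq:cw}
\ddot x=3x+2\dot y,\qquad \ddot y=-2\dot x,\qquad \ddot z=-z.
\end{equation}
An impulse changes the velocity by an arbitrary vector.
\end{assumption}

Assumption~\ref{ass1} is in force throughout, except for the two-body arcs of Corollary~\ref{cor1}. A solution of \eqref{eq:cw} on $\R$ is called an \emph{orbit}. An orbit with $r(0)=a$ is parametrized by the shifted velocity
\[
v=(u,\gamma,w)=\dot r(0)+2a_xe_y .
\]
Then
\begin{equation}
\label{eq:sol}
r(t)=G(t)a+F(t)v,
\end{equation}
where $G(t)a=(a_x\cos t,\ a_y-2a_x\sin t,\ a_z\cos t)$ and
\[
F(t)=\begin{bmatrix}
\sin t&2(1-\cos t)&0\\
-2(1-\cos t)&4\sin t-3t&0\\
0&0&\sin t
\end{bmatrix}.
\]
The shift makes $G$ bounded on $\R$. Near zero, $F(t)=tI+O(t^2)$.

Let $\theta=\tan(t/2)$. For $\sin t\ne0$ one has $1/\sin t=(\theta+1/\theta)/2$, and the equation $F(t)v=f$ is equivalent to
\begin{gather}
v=\frac{\hat f}{\sin t}+\gamma\,(-2\theta,1,0),\label{eq:v}\\
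(8\theta-3t)\gamma=f_y+2\theta f_x .\label{eq:g}
\end{gather}
Equation \eqref{eq:g} also follows from $F(t)v=f$ when $\cos t=1$.

\subsection{Singular Flight Times}

The determinant of $F$ is
\[
\det F(t)=\sin t\,(8-8\cos t-3t\sin t).
\]
Its positive zeros are the multiples of $\pi$ and the positive roots of $8\theta=3t$. The function $8\theta-3t$ has derivative $1+4\theta^2$. It therefore has exactly one root $\tau_j$ in $(2j\pi,(2j+1)\pi)$ for each $j\ge1$, and no other positive root. Numerically, $\tau_1\simeq8.839$ and $\tau_2\simeq15.364$. Put
\[
\theta_j=3\tau_j/8,\qquad k_j=(-2\theta_j,1,0).
\]
The zeros $\pi$ and $\tau_j$ of $\det F$ are simple, with kernels $\R e_z$ and $\R k_j$. The lines $\R k_j$ converge to $\R e_x$, so the sets
\begin{equation}
\label{eq:L}
\Lambda_0=\R e_x\cup\bigcup_{j\ge1}\R k_j,\qquad
\Lambda=\Lambda_0\cup\R e_y\cup\R e_z
\end{equation}
are closed. The distance $D(a)$ from $a$ to $\Lambda$ is given by
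\begin{multline}
\label{eq:D}
D(a)^2=\min\Big\{a_x^2+a_y^2,\ a_x^2+a_z^2,\\
a_z^2+\inf_{j\ge1}\frac{(4a_x+3\tau_ja_y)^2}{16+9\tau_j^2}\Big\}.
\end{multline}

\subsection{Definitions}

\begin{definition}
\label{def1}
A \emph{leg} from $a$ to $b$ is the restriction to $[0,\tau]$ of an orbit with $r(0)=a$ and $r(\tau)=b$, where $\tau>0$ is arbitrary. The \emph{swept set} $\cQ(a,b)$ is the closure of the set of positions on all such legs.
\end{definition}

\begin{definition}
Let $\cK\subset\R^3$ be compact. An $n$-impulse \emph{CFM} from $p$ to $q$ for $\cK$ is a sequence $p=r_1,\dots,r_n=q$, $n\ge2$, such that $\cQ(r_i,r_{i+1})\cap\cK=\varnothing$ for all $i<n$. It is \emph{robust} if this remains true after every sufficiently small change of the waypoints.
\end{definition}

Thus the waypoints are fixed first. The flight times may then be chosen in any way, and the impulses are computed for the chosen times.

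\begin{problem}
Given $p$, $q$, and $\cK$, decide whether a CFM exists, and determine how many impulses suffice.
\end{problem}

\begin{remark}
At a singular flight time there may be many legs, and all of them are counted. A slight prolongation of any such leg is a leg with a nonsingular flight time to a nearby waypoint. Hence these legs cannot be ignored if waypoint errors are to be tolerated.
\end{remark}

If $r(t)$ is an orbit, then so are $r(-t)^*$ and $Rr(t)$ for $R>0$. Therefore
\begin{equation}
\label{eq:sym}
\cQ(a,b)=\cQ(b^*,a^*)^*,\qquad \cQ(Ra,Rb)=R\,\cQ(a,b).
\end{equation}
The maps $(x,y,z)\mapsto(-x,-y,z)$ and $(x,y,z)\mapsto(x,y,-z)$ commute with $F$ and $G$ and preserve $\Lambda$. They are called the \emph{sign symmetries}.

\section{Main Results}
\label{sec:III}
\subsection{Unavoidable Positions}

This subsection identifies positions that belong to the swept set of a waypoint however the other waypoint is chosen.

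\begin{lemma}
\label{lem1}
For all $a,b\in\R^3$, $\gamma,\sigma\in\R$, and integers $k\ge1$,
\[
a-6\pi k\gamma\,e_y+\sigma g\in\cQ(a,b),\quad\text{where } g=\hat a+\hat b-4\gamma e_x .
\]
\end{lemma}
\begin{IEEEproof}
Since $\cQ(a,b)$ is closed, it suffices to treat $\gamma\ne0$ and $g_x\ne0$. For $t=\tau$ and $f=b-G(\tau)a$, equation \eqref{eq:g} reads
\begin{equation}
\label{eq:leg}
(8\theta-3\tau)\gamma=b_y-a_y+2\theta(a_x+b_x),
\end{equation}
that is, $-2\theta g_x=3\gamma\tau+b_y-a_y$. By the intermediate value theorem, this has a root $\tau\in((2m-1)\pi,(2m+1)\pi)$ for every $m\ge1$. As $m\to\infty$, $|\theta|\to\infty$, so $\cos\tau\to-1$ and $0\ne\sin\tau\to0$. Equation \eqref{eq:v} then defines legs with $(u,w)\sin\tau\to(g_x,g_z)$. By \eqref{eq:sol}, their positions at $t=2\pi k+\sigma\sin\tau$ converge to the stated point.
\end{IEEEproof}

\begin{theorem}
\label{th1}
The following statements hold for all $a,b\in\R^3$:
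\begin{enumerate}[label=(\roman*)]
\item $\cQ(a,b)$ contains $a+\Lambda$ and $b+\Lambda^*$.
\item If $a_z=b_z=0$, then $\cQ(a,b)$ contains the plane $z=0$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
In case (ii), Lemma~\ref{lem1} gives every line parallel to $e_x$ in the plane $z=0$, with at most one exception. Taking the closure proves (ii).

For (i), Lemma~\ref{lem1} with $\sigma=0$ gives $a+\R e_y$. Next let $\bar\tau$ be $\pi$ or some $\tau_j$. Since $\bar\tau$ is a simple zero of $\det F$,
\[
v(\tau)=F(\tau)^{-1}[b-G(\tau)a]=\frac{c}{\tau-\bar\tau}+O(1)
\]
near $\bar\tau$, with $F(\bar\tau)c=0$. If $c=0$, then $v(\tau)$ extends to $\bar\tau$, and every element of $v(\bar\tau)+\ker F(\bar\tau)$ defines a leg. Whether or not $c=0$, for both unit vectors $e\in\ker F(\bar\tau)$ there are thus legs with $\tau\to\bar\tau$, $\|v\|\to\infty$, and $v/\|v\|\to e$. For $\sigma\ge0$, their positions at $t=\sigma/\|v\|$ tend to $a+\sigma e$. This gives $a+\R e_z$ and $a+\R k_j$, and $a+\R e_x$ follows by closure. The statement for $b$ follows from \eqref{eq:sym}.
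\end{IEEEproof}

In particular, a planar design such as the one in \cite{sh} necessarily depends on a restriction of the flight times.

\subsection{Passive Safety of Generic Waypoints}

The legs between two spatial waypoints form infinitely many surfaces, which might also be expected to accumulate at the TS. For almost all waypoints they do not.

\begin{theorem}
\label{th2}
There is a closed set $\cN\subset\R^3\times\R^3$ of Lebesgue measure zero with the following property. For each $(a,b)\notin\cN$ there is $\epsilon>0$ such that every orbit passing within $\epsilon$ of both $a$ and $b$ satisfies $\|r(t)\|\ge\epsilon$ for all $t\in\R$.
\end{theorem}
\begin{IEEEproof}
Let $\cN$ be the set of pairs for which no such $\epsilon$ exists. It is closed. Let $(a,b)\in\cN$. After discarding a null set of pairs, assume that $a_zb_z\ne0$, $a_z\ne b_z$, and
\[
\mu=a_x/a_z-b_x/b_z\ne0 .
\]
There is a sequence of orbits and real times $s,t$ with $r(0)\to0$, $r(s)\to a$, and $r(t)\to b$. Since $G$ is bounded, $F(s)v\to a$ and $F(t)v\to b$. In particular, $w\sin s\to a_z$ and $w\sin t\to b_z$. Write $\theta_s=\tan(s/2)$ and $\theta_t=\tan(t/2)$. By \eqref{eq:v},
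\begin{equation}
\label{eq:us}
u+2\theta_s\gamma=(a_x/a_z+o(1))w .
\end{equation}
Subtracting the corresponding relation for $b$ gives
\begin{equation}
\label{eq:mu}
2\gamma(\theta_s-\theta_t)=(\mu+o(1))w .
\end{equation}

\emph{Case 1: $v$ converges.} If $s$ and $t$ are bounded, then $(a,b)$ lies in the image of the smooth map $(s,t,v)\mapsto(F(s)v,F(t)v)$ from $\R^5$ to $\R^6$, which is a null set. Otherwise the second row of $F$ forces $\gamma\to0$. Then $\hat a$ and $\hat b$ are both multiples of $\lim\hat v$, contrary to $\mu\ne0$.

\emph{Case 2: $\|v\|\to\infty$ and $w$ is bounded.} The two sines stay away from zero, so $\theta_s$ and $\theta_t$ are bounded. By \eqref{eq:us}, $|\gamma|\to\infty$, and by \eqref{eq:mu}, $\theta_s-\theta_t\to0$. Hence $\sin s-\sin t\to0$, contrary to $a_z\ne b_z$.

\emph{Case 3: $|w|\to\infty$.} Now $\sin s\to0$. Either $\cos s\to1$ and $w\theta_s\to a_z/2$, or $\cos s\to-1$ and $\theta_s/w\to2/a_z$. The same alternative holds for $t$ and $b$.

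Suppose that both cosines tend to $1$. Then \eqref{eq:mu} gives $|\gamma/w|\to\infty$, and \eqref{eq:g} gives $(8\theta_s-3s)w\to0$. Thus $ws\to4a_z/3$. This implies $s\to0$ and $w\sin s\to4a_z/3\ne a_z$, a contradiction.

Suppose that $\cos s\to-1$ and $\cos t\to1$. Then \eqref{eq:mu} gives $\gamma\to\mu a_z/4\ne0$, and \eqref{eq:g} gives $-3t\gamma\to b_y$. So $t$ converges, necessarily to some $2\pi k$, and
\begin{equation}
\label{eq:h1}
b_y=-\tfrac32\pi k\mu a_z,\qquad k\in\mathbb Z .
\end{equation}
The case with $s$ and $t$ exchanged is symmetric.

Suppose finally that both cosines tend to $-1$. Then $\gamma\to\bar\gamma=\mu/(4/a_z-4/b_z)\ne0$, and $u=O(|w|)$ by \eqref{eq:us}. Since $1+\cos s=O(w^{-2})$, the second row of $F$ gives $a_y=-4u-3s\gamma+o(1)$. Likewise, $b_y=-4u-3t\gamma+o(1)$. So $s-t$ converges, necessarily to some $2\pi k$, and
\begin{equation}
\label{eq:h2}
a_y=b_y-6\pi k\bar\gamma,\qquad k\in\mathbb Z .
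\end{equation}

The numbers $\mu$ and $\bar\gamma$ depend only on $\hat a$ and $\hat b$. Therefore \eqref{eq:h1} and \eqref{eq:h2} define countably many hypersurfaces, and $\cN$ is a null set.
\end{IEEEproof}

Theorem~\ref{th2} covers the entire orbit, including the motion after a missed arrival impulse. As in \cite{dm}, the protection comes from out-of-plane motion. Here, however, only two positions are prescribed, and the drift rate and amplitudes are unbounded.

\subsection{Legs to a Distant Waypoint}

By \eqref{eq:sym}, a generic pair of waypoints clears any bounded zone once it is scaled up. It remains to reach such a pair from a given position. This subsection locates all legs from $a$ to a waypoint that recedes in a direction $d$ with $d_z\ne0$.

Let $\cC(d)$ be the set of limits of sequences $\lambda v$ such that $\lambda\ge0$, $\tau>0$, and $F(\tau)v\to d$, where $\lambda$, $\tau$, and $v$ may all vary. A diagonal argument shows that $\cC$ has a closed graph:
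\begin{equation}
\label{eq:cg}
d'\to d,\quad c'\in\cC(d'),\quad c'\to c\ \ \Longrightarrow\ \ c\in\cC(d).
\end{equation}
With $\ell(r)=r_x-(d_x/d_z)r_z$, define
\begin{multline}
\label{eq:W}
\cW(a,d)=(a+\cC(d))\cup\{r\,|\,\ell(r-a)=0\}\\
\cup\{r\,|\,d_y\,\ell(r+a)\le0\}.
\end{multline}

\begin{lemma}
\label{lem2}
Let $a'\to a$, $R\to\infty$, and $b/R\to d$ with $d_z\ne0$. Every limit $\bar r\in\R^3$ of points of $\cQ(a',b)$ belongs to $\cW(a,d)$.
\end{lemma}
\begin{IEEEproof}
Take legs from $a'$ to $b$ and times $0\le t\le\tau$ with $r(t)\to\bar r$. Since $G$ is bounded, $f=F(t)v$ is bounded, while
\begin{equation}
\label{eq:far}
F(\tau)v=R(d+o(1)).
\end{equation}
The third row of \eqref{eq:far} gives $|w|\to\infty$, so $\sin t=f_z/w\to0$. Dividing the first row by the third gives
\begin{equation}
\label{eq:uw}
u/w=d_x/d_z+o(1)+O(|\gamma|/R).
\end{equation}
Since $f_x=(u/w)f_z+2(1-\cos t)\gamma$, it follows that
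\begin{equation}
\label{eq:lf}
\ell(f)=(2-2\cos t+o(1))\gamma+o(1).
\end{equation}
There are three cases.

If $t\to0$, then $tv\to\bar r-a$. Writing $tv=(tR)(v/R)$ shows that $\bar r-a\in\cC(d)$.

If $\cos t\to1$ and $t\ge\pi$, then $f\to\bar r-a$, and $\gamma$ is bounded by \eqref{eq:g}. So \eqref{eq:lf} gives $\ell(\bar r-a)=0$.

If $\cos t\to-1$, then $\ell(f)\to\ell(\bar r+a)$, and \eqref{eq:lf} gives $4\gamma\to\ell(\bar r+a)$. Suppose that $d_y\ell(\bar r+a)>0$. By a sign symmetry, both factors may be taken positive, so that $\gamma>0$. By \eqref{eq:uw}, $u=O(|w|)$, and $1+\cos t=O(w^{-2})$. The boundedness of $f_y$ therefore gives $4u=-3t\gamma+O(1)$. The second row of \eqref{eq:far} becomes
\begin{align*}
R(d_y+o(1))&=\tfrac32(1-\cos\tau)t\gamma-3\tau\gamma+O(1)\\
&\le3\gamma(t-\tau)+O(1).
\end{align*}
The left side tends to $+\infty$, whereas $t\le\tau$. This contradiction shows that $d_y\ell(\bar r+a)\le0$.
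\end{IEEEproof}

\begin{definition}
A position $a$ is \emph{free} for a compact set $\cK$ if $\cW(a,d)\cap\cK=\varnothing$ for some $d$ with $d_z\ne0$.
\end{definition}

This property is preserved when a sign symmetry is applied to both $a$ and $\cK$.

\begin{proposition}
\label{prop1}
If $p$ is free for $\cK$ and $q^*$ is free for $\cK^*$, then there is a robust four-impulse CFM from $p$ to $q$ for $\cK$.
\end{proposition}
\begin{IEEEproof}
By Lemma~\ref{lem2} and the compactness of $\cK$, there are a nonempty open set $\mathcal U$ and a number $R_0$ such that $\cQ(a,Rg)$ misses $\cK$ for all $a$ in a neighborhood of $p$, all $g\in\mathcal U$, and all $R\ge R_0$. By \eqref{eq:sym}, there is likewise a nonempty open set $\mathcal U'$ such that $\cQ(Rg',b)$ misses $\cK$ for all $b$ near $q$, $g'\in\mathcal U'$, and $R\ge R_0'$.

Choose $(g,g')\in(\mathcal U\times\mathcal U')\setminus\cN$, and take $\epsilon$ from Theorem~\ref{th2}. All legs between points near $Rg$ and points near $Rg'$ stay at distance at least $R\epsilon$ from the origin. Hence $p,Rg,Rg',q$ is a robust CFM for all large $R$.
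\end{IEEEproof}

The next three lemmas provide suitable directions $d$.

\begin{lemma}[Normal departure]
\label{lem3}
Let $a_x>0$. If a compact set $\cK$ misses $\{r\,|\,|r_x|\ge a_x\}$ and $a+\Lambda_0+\R e_z$, then $a$ is free for $\cK$.
\end{lemma}
\begin{IEEEproof}
It is first shown that $\cC(e_z)\subset\Lambda_0+\R e_z$. Let $F(\tau)v=f\to e_z$, and let $\lambda v$ converge. By \eqref{eq:v}, $v\sin\tau=\hat f+c$ with $c=\gamma\sin\tau\,(-2\theta,1,0)$. The third component shows that $\lambda/\sin\tau$ converges. By \eqref{eq:g} and the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:c}
\|c\|\,|8\theta-3\tau|\le\|f_\perp\|(1+4\theta^2)|\sin\tau|\le8|\theta|\,\|f_\perp\| .
\end{equation}
If $c\to0$, the limit of $\lambda v$ lies in $\R e_z$. Otherwise \eqref{eq:c} gives $3\tau/\theta\to8$. Since $3\tau/\theta\le6$ on $(0,\pi)$, either $\tau$ tends to some $\tau_j$, or $\tau\to\infty$ and $\theta\to\infty$. In both cases the line $\R c$ tends to a line of $\Lambda_0$, which proves the inclusion.

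Now take $d=(0,\epsilon,1)$ with $\epsilon>0$. By \eqref{eq:cg} and compactness, $a+\cC(d)$ misses $\cK$ for small $\epsilon$. The other two sets in \eqref{eq:W} are $\{r_x=a_x\}$ and $\{r_x\le-a_x\}$, which also miss $\cK$.
\end{IEEEproof}

\begin{lemma}[Along-track departure]
\label{lem4}
Let $a_z>0$. If a compact set $\cK$ misses $\{r\,|\,|r_z|\ge a_z\}$ and $\{r\,|\,r_x\ge a_x,\ r_y=a_y\}$, then $a$ is free for $\cK$.
\end{lemma}
\begin{IEEEproof}
Let $F(\tau)v=(-1,-M,-\epsilon)$ with $\tau,\epsilon>0$ and $M\ge2+1/\epsilon$. It is claimed that
\begin{equation}
\label{eq:alt}
w\ge-3\epsilon\|v\|\qquad\text{or}\qquad|\gamma|\le4\epsilon u .
\end{equation}
By \eqref{eq:v}, $w=\epsilon(u+2\theta\gamma)=-\epsilon/\sin\tau$. The first alternative is therefore immediate if $\theta<0$ or $0<\theta\le1$. Let $\theta>1$, so that $0<1/\sin\tau<\theta$. If $\gamma\ge0$ or $\gamma\le-1$, then $|u|\ge1/\sin\tau$, and the first alternative holds again. If $-1<\gamma<0$, then \eqref{eq:v} and \eqref{eq:g} give
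\[
u=\frac{M-3\tau\gamma}{4}-\frac1{2\theta}\ge\frac{M-2}{4}\ge\frac1{4\epsilon},
\]
which implies the second alternative.

Take $d=(-1,-3-1/\epsilon,-\epsilon)$. Every vector near $d$ is a positive multiple of a vector of the above form, with nearby parameters. Hence all elements of $\cC(d)$ satisfy \eqref{eq:alt}. As $\epsilon\to0$, every limit of points of $a+\cC(d)$ thus lies in $\{r_z\ge a_z\}$ or in $\{r_x\ge a_x,\ r_y=a_y\}$. Since $\epsilon\ell(r)=\epsilon r_x-r_z$ and $d_y<0$, limits of points of the other two sets in \eqref{eq:W} satisfy $r_z=a_z$ or $r_z\le-a_z$. By compactness, $\cW(a,d)$ misses $\cK$ for small $\epsilon$.
\end{IEEEproof}

For $a_x\ge0$, let $h(a)$ be the distance from the origin of $\R^2$ to the wedge
\begin{equation}
\label{eq:wedge}
a_\perp+\{(u,\gamma)\,|\,\gamma\le0,\ 4u\ge3\pi|\gamma|\}.
\end{equation}
The function $h$ is continuous. With $\phi_0=\arctan(4/(3\pi))\simeq23^\circ$,
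\begin{equation}
\label{eq:h}
h(a)=\begin{cases}
\|a_\perp\|,&4a_y\le3\pi a_x,\\
\|a_\perp\|\cos(\phi_0-\phi),&4a_y>3\pi a_x,
\end{cases}
\end{equation}
where $\phi=\arctan(a_x/a_y)\in[0,\phi_0)$ in the second case.

\begin{lemma}[Tangential departure]
\label{lem5}
Let $a_x,a_z\ge0$. If $\rho<\min\{D(a),h(a)\}$, then $a$ is free for $\cB_\rho$.
\end{lemma}
\begin{IEEEproof}
Replacing $a$ by $a'$ translates each set in \eqref{eq:W} by $\pm(a'-a)$. Since $D$ and $h$ are continuous, it suffices to treat $a_x,a_z>0$. Put $\delta=\min\{D(a),h(a)\}$, and call $v$ \emph{good} if $\|a+\lambda v\|\ge\delta$ for all $\lambda\ge0$.

The following test is used. Let $n$ be the projection of $a$ on the plane orthogonal to a line of $\Lambda$. Then $n^Ta=\|n\|^2$ and $\|n\|\ge D(a)$, so $v$ is good whenever $n^Tv\ge0$.

Let $d^0=(-1,0,a_x/a_z)$, which is orthogonal to $\hat a$. For nonsingular $\tau>0$, the solution of $F(\tau)v=d^0$ is
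\begin{equation}
\label{eq:v0}
v^0=\frac{d^0}{\sin\tau}+\gamma\,(-2\theta,1,0),\qquad
\gamma=\frac{2\theta}{3\tau-8\theta}.
\end{equation}
The main step is to show that $v^0$ is good for every such $\tau$.

\emph{Case 1: $8\theta>3\tau$.} Here $\theta>0>\gamma$. The test with $n=\hat a$ gives $n^Tv^0=-2\theta\gamma a_x>0$.

\emph{Case 2: $\theta<0$.} Here $\tau>\pi$, $\gamma<0$, and $-1/\sin\tau\ge-\theta/2$. Hence
\[
u\ge-\frac\theta2-2\theta\gamma=-\frac{3\tau}4\gamma\ge\frac{3\pi}4|\gamma| .
\]
The ray from $a$ along $v^0$ projects into the wedge \eqref{eq:wedge}, so $v^0$ is good.

\emph{Case 3: $0<8\theta<3\tau$.} Here $\tau\in(2j\pi,\tau_j)$ for some $j\ge1$, and $\gamma$ and $\sin\tau$ are positive. If $a_y\ge0$, the test applies with $n=(0,a_y,a_z)$. If $a_y<0$, use the line $\R k_j$, for which
\[
n=(\nu,2\theta_j\nu,a_z),\qquad
\nu=\frac{a_x+2\theta_ja_y}{1+4\theta_j^2}\le a_x .
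\]
Substitution gives $(n^Tv^0)\sin\tau=a_x-\nu(1-\eta)$, where
\[
\eta=\frac{8\theta^2(\theta_j-\theta)}{(1+\theta^2)(3\tau-8\theta)}>0 .
\]
By the convexity of the tangent, $\theta_j-\theta\ge(1+\theta^2)(\tau_j-\tau)/2$. Since $8\theta_j=3\tau_j$,
\[
3\tau-8\theta=8(\theta_j-\theta)-3(\tau_j-\tau)
\ge\frac{2+8\theta^2}{1+\theta^2}(\theta_j-\theta).
\]
Thus $\eta<1$, and $n^Tv^0\ge0$.

Next consider any sequence with $F(\tau)v=f\to d^0$. If $\theta$ stays away from zero, the right side of \eqref{eq:g} is $-2\theta(1+o(1))$. So $\tau$ is nonsingular, and each of the two terms in \eqref{eq:v} differs from the corresponding term in \eqref{eq:v0} by a relative error $o(1)$. Both terms are $O(\|v^0\|)$, because the third component of $v^0$ controls the first term. Hence $v=v^0+o(\|v^0\|)$, and any limit of $\lambda v$ is also the limit of $\lambda v^0$.

If instead $\theta\to0$, then $\sin\tau/(8\theta-3\tau)$ is bounded, and \eqref{eq:v} and \eqref{eq:g} give $v\sin\tau\to d^0$. Any limit of $\lambda v$ is then a multiple of $d^0$, which is good by the test with $n=\hat a$. Altogether, every point of $a+\cC(d^0)$ has norm at least $\delta$.

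Finally take $d=d^0+\epsilon e_y$ with $\epsilon>0$ small. By \eqref{eq:cg}, $a+\cC(d)$ misses $\cB_\rho$. Moreover, $\ell(r)=\hat a^Tr/a_x$, so the other two sets in \eqref{eq:W} are at distance $\|\hat a\|\ge\delta$ from the origin.
\end{IEEEproof}

\subsection{Waypoint Design Under Path Constraints}

The lemmas are now combined to obtain the converse of Theorem~\ref{th1}(i).

\begin{theorem}
\label{th3}
Let $\cK=\cK_0\times[-H,H]$, where $H\ge0$ and $\cK_0\subset\R^2$ is nonempty, compact, convex, and symmetric about the origin. For all $p,q\in\R^3$, the following statements are equivalent:
\begin{enumerate}[label=(\roman*)]
\item There is a CFM from $p$ to $q$ for $\cK$.
\item The sets $p+\Lambda$ and $q+\Lambda^*$ do not meet $\cK$.
\item There is a robust four-impulse CFM from $p$ to $q$ for $\cK$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Clearly (iii) implies (i), and (i) implies (ii) by Theorem~\ref{th1}. The set $\cK^*$ has the same form as $\cK$. By Proposition~\ref{prop1}, it therefore remains to show that $a$ is free for $\cK$ whenever $a+\Lambda$ misses $\cK$. Note that the sign symmetries preserve $\cK$.

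Suppose that $|a_z|\le H$. Since $a+\Lambda_0$ misses $\cK$, so does $a+\Lambda_0+\R e_z$. Since $a+\R e_y$ misses $\cK$, the projection of $\cK$ on the $x$-axis is a symmetric interval not containing $a_x$. After a sign symmetry, Lemma~\ref{lem3} applies.

Suppose that $|a_z|>H$. Since $a+\R e_z$ misses $\cK$, one has $a_\perp\notin\cK_0$. By convexity, at least one of the two rays from $a_\perp$ parallel to the $x$-axis misses $\cK_0$. After sign symmetries, Lemma~\ref{lem4} applies.
\end{IEEEproof}

For spherical zones, define the cone
\begin{multline}
\label{eq:S}
\Sigma=\{a\,|\,a_xa_y>0,\ 4|a_y|>3\pi|a_x|,\\
\|a_\perp\|\cos\phi_0<|a_z|<\|a_\perp\|\}.
\end{multline}
The fraction of the unit sphere that it occupies is
\[
\frac{\phi_0}{\pi}\left(\frac1{\sqrt2}-\frac{\cos\phi_0}{\sqrt{1+\cos^2\phi_0}}\right)<0.004 .
\]

\begin{theorem}
\label{th4}
Let $p,q\in\R^3$ and $\Delta=\min\{D(p),D(q^*)\}$, with $D$ given by \eqref{eq:D}. The following statements hold for maneuvers from $p$ to $q$ with keep-out zone $\cB_\rho$:
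\begin{enumerate}[label=(\roman*)]
\item If $\rho\ge\Delta$, there is no CFM with any number of impulses.
\item If $\rho<\Delta$ and $p,q^*\notin\Sigma$, there is a robust four-impulse CFM.
\item If $\rho<\Delta\cos(\phi_0/2)$, there is a robust four-impulse CFM without any condition involving $\Sigma$. Here $\cos(\phi_0/2)>0.979$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The closed sets $p+\Lambda$ and $q+\Lambda^*$ are at distances $D(p)$ and $D(q^*)$ from the origin. So (i) follows from Theorem~\ref{th1}.

Let $a$ be $p$ or $q^*$. By the sign symmetries, assume that $a_x,a_z\ge0$, and that $a_y\le0$ if $a_x=0$. Put $m=\max\{h(a),a_z\}$. Lemma~\ref{lem4} applies to $\cB_\rho$ when $\rho<\min\{a_z,\|a_\perp\|\}$, and $D(a)\le\|a_\perp\|$. Together with Lemma~\ref{lem5}, this shows that $a$ is free for $\cB_\rho$ whenever $\rho<\min\{D(a),m\}$. By Proposition~\ref{prop1}, it suffices to prove that $m<D(a)$ implies both $a\in\Sigma$ and $m\ge D(a)\cos(\phi_0/2)$.

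Let $m<D(a)$. Then the second case of \eqref{eq:h} holds with $0<\phi<\phi_0$, and $a_z<\|a_\perp\|$. From $h(a)^2<a_x^2+a_z^2$,
\begin{align*}
a_z^2/\|a_\perp\|^2&>\cos^2(\phi_0-\phi)-\sin^2\phi\\
&=\cos\phi_0\cos(\phi_0-2\phi)\ge\cos^2\phi_0 .
\end{align*}
Hence $a\in\Sigma$.

If $\phi\ge\phi_0/2$, then $h(a)\ge\|a_\perp\|\cos(\phi_0/2)$, which gives the required bound on $m$. The ratio $a_x/h(a)=\sin\phi/\cos(\phi_0-\phi)$ increases with $\phi$. So if $\phi\le\phi_0/2$, then $a_x\le m\tan(\phi_0/2)$, and
\[
D(a)^2\le a_x^2+a_z^2\le m^2/\cos^2(\phi_0/2).
\]
This completes the proof.
\end{IEEEproof}

Outside the exceptional cones, the supremum of the admissible keep-out radii is thus exactly $\Delta$, and further waypoints cannot increase it. This includes all endpoints in the orbital plane, although the intermediate waypoints must then leave that plane.

The same method settles the spatial problem for a spherical zone under the half-period restriction of \cite{sh}.

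\begin{proposition}
\label{prop2}
Suppose that only flight times $\tau<\pi$ are admitted in Definition~\ref{def1}. Then a CFM from $p$ to $q$ for $\cB_\rho$ exists if and only if $\rho<\min\{\|p\|,\|q\|\}$, and four impulses suffice.
\end{proposition}
\begin{IEEEproof}
Necessity is clear. Let $a_z\ge0$, and repeat the proof of Lemma~\ref{lem2} with $d=e_z$. Since $w\sin t$ is bounded, $w\sin\tau\to\infty$, and $t\le\tau<\pi$, only the case $t\to0$ occurs. On $(0,\pi)$ one has $8\theta-3\tau\ge2\theta$, so \eqref{eq:c}, applied to $v/R$, gives $(v/R)\sin\tau\to e_z$. All limit points therefore lie on the ray $\{a+\lambda e_z\,|\,\lambda\ge0\}$, whose distance from the origin is $\|a\|$. The proof of Proposition~\ref{prop1} applies with this ray in place of $\cW(a,d)$.
\end{IEEEproof}

\section{Examples}
\label{sec:IV}
\subsection{Formation Keeping With Two Waypoints}

This example shows that safe waypoints need not be far from the zone. Let $a=(1,0,1)$ and $b=(-1,0,1)$. It is shown that every leg from $a$ to $b$ satisfies
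\begin{equation}
\label{eq:ex}
\|r\|\ge4/\sqrt{17}>0.97 ,
\end{equation}
while Theorem~\ref{th1} excludes any bound above $D(a)=1$. By a sign symmetry, \eqref{eq:ex} also holds from $b$ to $a$. The CS can therefore shuttle between the two points indefinitely on any schedule.

The first and third rows of \eqref{eq:sol} show that $\tau$ is not a multiple of $\pi$. Equation \eqref{eq:leg} becomes $(8\theta-3\tau)\gamma=0$, with $\theta=\tan(\tau/2)$. Put $s=t-\tau/2$ and $\sigma=\sin s/\sin(\tau/2)$. The leg is
\begin{gather*}
z=\cos s/\cos(\tau/2),\qquad x=-\sigma+2\gamma(1-z),\\
y=2(1-z)/\theta+\gamma(4\theta\sigma-3s).
\end{gather*}
Only instants with $|z|<1$ need to be considered, and at these $|\sigma|>1$. If $\gamma=0$, then $|x|>1$.

Otherwise $\tau=\tau_j$ for some $j$. The substitution $(s,\gamma)\mapsto(-s,-\gamma)$ preserves $\|r\|$, so assume that $\sigma>1$. If $\gamma<0$, then $x<-1$. Let $\gamma>0$. The condition $\sigma>1$ means that $s-\tau/2\in(0,2\beta)$ modulo $2\pi$, where $\beta=\arctan(1/\theta)<4/(3\pi)$. Since $s\le\tau/2$,
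\[
4\theta\sigma-3s>3(\tau/2-s)>3(2\pi-2\beta)>16 .
\]
Thus $y\ge16\gamma$ and $-x\ge1-4\gamma$. It follows that $-x+y/4\ge1$, which proves \eqref{eq:ex}.

\subsection{A Fly-By That Requires Four Impulses}

Let $p=(1,-10,1)$ and $q=(1,10,-1)$. Then $\Delta=\sqrt2$ and $p,q^*\notin\Sigma$, so four impulses suffice for every $\rho<\sqrt2$.

\begin{proposition}
For these endpoints and all $\rho<\sqrt2$ sufficiently close to $\sqrt2$, every CFM for $\cB_\rho$ has at least four impulses.
\end{proposition}
\begin{IEEEproof}
Consider a sequence of points $b$ for which the distance from the origin to $\cQ(p,b)$ tends to $\sqrt2=\|\hat p\|$. Apply Lemma~\ref{lem1} with $\gamma_k=p_y/(6\pi k)$ for $k=1,2$. It gives $\hat p+\R g_k\subset\cQ(p,b)$, where $g_k=\hat p+\hat b-4\gamma_ke_x$. Hence $\hat p^Tg_k=o(\|g_k\|)$. Since $\hat p^T(g_1-g_2)$ is a nonzero constant, it follows that
\[
\|\hat b\|\to\infty,\qquad b_x+b_z=o(\|\hat b\|).
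\]
The first relation excludes the constant sequence $b=q$, and so excludes two impulses. If $p,b,q$ were CFMs with $\rho\to\sqrt2$, the same argument for $\cQ(q^*,b^*)$ would also give $b_x-b_z=o(\|\hat b\|)$. The two estimates are incompatible.
\end{IEEEproof}

\subsection{Discussions}

The lines $\R k_j$ can decide the outcome. For instance, $D(10,1,0)=1$, whereas $D(10,-1,0)\simeq0.13$ because of $\R k_2$. A hold point on a coordinate axis has $D=0$, so no CFM leaves it. An along-track hold point with a small offset, such as $(0.3,-10,0.4)$, has $D=0.5$.

The impossibility results are statements about the linear model, and their proofs use arbitrarily large impulses. The existence results remain valid if the admissible legs are restricted in any way. They also carry over to the two-body problem on bounded ranges.

\begin{corollary}
\label{cor1}
Fix a CFM for $\cK$ and numbers $\tau_{\max},V>0$. If the radius $\alpha$ of the circular orbit of the TS is sufficiently large, then every exact two-body arc between consecutive waypoints, with scaled duration at most $\tau_{\max}$ and scaled initial relative speed at most $V$, avoids $\cK$.
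\end{corollary}
\begin{IEEEproof}
In scaled time, the exact relative equations converge to \eqref{eq:cw} in $C^1$ on bounded sets as $\alpha\to\infty$. A sequence of violating arcs with $\alpha\to\infty$ would therefore have a subsequence converging to a leg between consecutive waypoints, or to a single waypoint. This limit would meet $\cK$, contrary to the definition of a CFM.
\end{IEEEproof}

Three limitations should be noted. The scale $R$ in Proposition~\ref{prop1} comes from a compactness argument, so no explicit bound on it or on the fuel is obtained. Passive safety is established for the middle leg of the four-impulse maneuver, but not for the outer legs. Finally, for a spherical zone with $p$ or $q^*$ in $\Sigma$, the supremum of the admissible radii is only located between $0.979\Delta$ and $\Delta$.

\section{Conclusions}
\label{sec:V}

Collision avoidance by the choice of waypoints alone has been analyzed in the CW model with unrestricted flight times and impulses. It is impossible with in-plane waypoints, while almost every spatial pair of waypoints has a positive and permanent clearance. For target-centered boxes and cylinders aligned with the orbit normal, the only obstruction is a family of lines through the endpoints, parallel to the coordinate axes and to the singular directions of the two-point problem. For target-centered spheres, the same lines give the exact limit on the keep-out radius outside thin cones of endpoints, and give it within $2.1\%$ everywhere. Four impulses suffice in all the constructions, and this number cannot be reduced in general.

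\end{document}
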